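\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}{Proposition}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_T}

\begin{document}

\title{Optimal cooling of a linear stochastic system:\\ linear feedback and the price of channel mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
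\maketitle

\begin{abstract}
We consider the trade-off between average control power and the entropy of the state, for a controllable time-invariant linear system driven by white Gaussian noise. The state is fully observed, and every nonanticipating control that keeps its second moment bounded is allowed. The problem is not convex, and among distributions with a given covariance the Gaussian is the worst. We prove that constant linear gains nevertheless achieve the optimal trade-off when the control and noise channels are proportional. In that case they also achieve the infimum of power plus any positive combination of entropies of linear outputs, and the optimal gain for the state entropy is the limit of a globally convergent sequence of linear-quadratic designs. With a single input, its poles solve an explicit polynomial equation and approach those of a Bessel filter at high power. We then turn to distinct channels. If they have the same range, and the control-to-noise ratio varies by a factor $\kappa$ across directions, linear feedback needs at most $\kappa$ times the least power for any entropy level. For every $\kappa>1$ this factor is sharp when the dimension is unrestricted. It is approached by a quantizing controller, in competition with all controls that keep the state Gaussian.
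\end{abstract}

\section{Introduction}

Consider the linear stochastic system
\begin{equation}\label{eq:sys}
dx(t)=Ax(t)dt+Bu(t)dt+B_1dw(t),\quad t\ge0,
\end{equation}
where $x(t)\in\mR^n$, $u(t)\in\mR^m$, $(A,B)$ is controllable and $w$ is a standard Wiener process, and suppose that we wish to keep the state concentrated at a small expense of power $\E\{u'u\}$. When concentration is measured by a quadratic moment, there is no reason to look beyond a constant gain $u=-Kx$. In steady state, replacing a control by its linear regression on the state leaves the covariance equation unchanged and does not increase the power. This argument fails when concentration is measured by the volume that the state occupies, that is, by the entropy $h(x)=-\int\rho\log\rho$ of its density $\rho$. Passing to the Gaussian with the same covariance now \emph{raises} the cost. A nonlinear controller might gather the probability into thin layers that the covariance does not see, and so cool the system more cheaply than any linear one.

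In this paper we determine how much can be gained in this way. The answer depends on the two channels through a single number. Write $W:=B_1B_1'$, suppose that $B$ and $B_1$ have the same range, and let $\alpha,\beta>0$ be the best constants in
\begin{equation}\label{eq:ab}
\alpha W\le BB'\le\beta W.
\end{equation}
We call $\kappa:=\beta/\alpha$ the \emph{mismatch ratio}, and say that the channels are \emph{matched} if $\kappa=1$. It will be shown that, over all systems of all dimensions with mismatch ratio $\kappa$, and over all entropy levels,
\[
\sup\ \frac{\text{least power needed by a constant linear gain}}{\text{least power needed by any control}}=\kappa .
\]
The denominator refers to all nonanticipating controls that keep the second moment bounded. Thus, with matched channels, nothing is gained by nonlinearity, memory, randomization or time variation, whatever the dynamics. On the other hand, an arbitrarily small mismatch can make linear feedback suboptimal. The matched problem also has a solution of classical form. Kalman's return-difference identity becomes a relation between sensitivity and group delay, and the role of the Butterworth pole pattern passes to the Bessel pattern.

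The question is motivated by feedback cooling of mechanical oscillators and by the focusing of particle beams. In both, the quantity of interest is a phase-space volume. A quadratic cost requires a choice of weights, whereas the least-entropy controller does not depend on the coordinates of the state.

Covariance control goes back to Hotz and Skelton \cite{HS}. Chen, Georgiou and Pavon \cite{CGP} allowed distinct control and noise channels, characterized the stationary covariances that can be maintained when $\cR(B)\subseteq\cR(B_1)$, and computed the least power that maintains each of them. They applied these ideas to the cooling of oscillators in \cite{CGPcool}. In these works the target is a Gaussian chosen in advance. For prescribed non-Gaussian marginals, mismatch is an obstacle to the usual Schr\"odinger bridge algorithms, which is addressed in \cite{BECH}. Entropy has long been used as a performance index \cite{YW}, and there are lower bounds on it that hold for all causal controllers \cite{FCI}, as well as bounds on the information rate needed to maintain a steady state \cite{LBEMA}. To our knowledge, the trade-off between entropy and power over all controls was known only in special cases. For $A=0$ and $B=B_1=I$ it is Stam's inequality \cite{Stam}, a form of the logarithmic Sobolev inequality.

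Our main tool is the Brascamp--Lieb inequality, for which Gaussian optimality is due to Lieb \cite{Lieb}. Its use for correlated Gaussian vectors appears in \cite{CDP}, and related decoupling inequalities for stationary Gaussian processes go back to \cite{KLS}. Lemma~\ref{lem:gain} below is a continuous-time, entropic version of those estimates. What is added here is that the Riccati equation supplies exactly the constant that the estimate needs. The idea that quantization can beat linear control is Witsenhausen's \cite{Wit}, and its lattice form is due to Mitter and Sahai \cite{MS}. Their examples rely on a nonclassical information pattern, while ours has full state information.

The paper proceeds as follows. In Section~\ref{sec:form} we formulate the problem and derive a sufficient condition for optimality. Section~\ref{sec:main} contains the main theorems, first for matched and then for distinct channels. Section~\ref{sec:comp} deals with the computation of the optimal gain, and Section~\ref{sec:example} with inertial particles.

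\section{Optimal cooling}\label{sec:form}

\subsection{Formulation}

Let $w$ be a Wiener process with respect to a given filtration, and let $x(0)$ be square integrable and known at time zero. A control is \emph{admissible} if it is progressively measurable, has finite expected energy on bounded intervals, and gives $\sup_t\E|x(t)|^2<\infty$. We write
\[
\av{f}:=\frac1{T-1}\int_1^Tf(t)\,dt,\qquad
P(u):=\limsup_{T\to\infty}\av{\E|u|^2},\qquad
H(u):=\limsup_{T\to\infty}\av{h(x)} .
\]
The entropy of a distribution without a density is $-\infty$. Let $\cK$ be the set of gains $K$ for which $A-BK$ is Hurwitz, and let $\Sigma_K$ solve
\begin{equation}\label{eq:lyap}
(A-BK)\Sigma_K+\Sigma_K(A-BK)'+W=0 .
\end{equation}
For $u=-Kx$ the averages converge to $P(K)=\tr(K\Sigma_KK')$ and $H(K)=\frac12\log\det(2\pi e\Sigma_K)$.

\begin{problem}\label{prob:curve}
For $\bar h\in\mR$, compare
\[
P_*(\bar h):=\inf\{P(u)\mid u\text{ admissible},\ H(u)\le\bar h\}
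\quad\text{and}\quad
P_{\rm lin}(\bar h):=\inf\{P(K)\mid K\in\cK,\ H(K)\le\bar h\}.
\]
\end{problem}

We approach this through a Lagrangian version, which can be treated in greater generality. Fix $Q_0\ge0$, finitely many matrices $C_i$ of full row rank, and weights $\theta_i>0$.

\begin{problem}\label{prob:J}
Minimize, over admissible controls,
\[
J(u):=\limsup_{T\to\infty}\av{\E\{|u|^2+x'Q_0x\}+2\textstyle\sum_i\theta_ih(C_ix)}.
\]
\end{problem}

The case of $Q_0=0$ and a single term $2\theta h(x)$ will be called the \emph{cooling problem with weight $\theta$}. Since entropy is concave in the distribution, these problems are not convex.

\subsection{Two entropy estimates}

Let $\cD(\cdot\|\cdot)$ denote relative entropy. We use two published facts.

The first is F\"ollmer's bound \cite{Fol,Leh}. Let $\nu$ be progressively measurable and let $\xi$ be known at time $s$. Then the joint law of $\xi$ and of the increments of $w+\int\nu$ on $[s,t]$ has relative entropy at most $\frac12\E\int_s^t|\nu|^2$ with respect to the product of the law of $\xi$ and Wiener measure.

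The second is the geometric Brascamp--Lieb inequality \cite{Bar} in its entropic form \cite{CCE}. If $L_jL_j'=I$, $c_j>0$ and $\sum_jc_jL_j'L_j\le\lambda I$, then every random vector $X$ satisfies
\begin{equation}\label{eq:BL}
\sum_jc_j\,\cD\big(L_jX\,\|\,\cN(0,I)\big)\le\lambda\,\cD\big(X\,\|\,\cN(0,I)\big).
\end{equation}
This is usually stated for $\sum_jc_jL_j'L_j=\lambda I$. The present form follows by completing the sum with rank-one terms, whose relative entropies are nonnegative.

\begin{lemma}\label{lem:window}
Let $dx=Ax\,dt+B_1(dw+\nu\,dt)$ on $[t-\delta,t]$, with $(A,B_1)$ controllable, and let $\cG_\delta:=\int_0^\delta e^{As}We^{A's}ds$. For every $C$ of full row rank,
\[
2h(Cx(t))\ge\log\det(2\pi C\cG_\delta C')-\E\int_{t-\delta}^t|\nu|^2ds .
\]
\end{lemma}

\begin{IEEEproof}
Put $\xi=x(t-\delta)$. By F\"ollmer's bound and data processing, the conditional law of $Cx(t)$ given $\xi$ has mean relative entropy at most $\frac12\E\int|\nu|^2$ with respect to $\cN(Ce^{A\delta}\xi,C\cG_\delta C')$. The density of the latter is at most $\det(2\pi C\cG_\delta C')^{-1/2}$. Hence the stated bound holds for the conditional entropy $h(Cx(t)\mid\xi)$, which is at most $h(Cx(t))$.
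\end{IEEEproof}

The second estimate says that an $H_\infty$ norm bounds the gain from input energy to relative entropy. For $\Sigma>0$ we set
\[
\Sigma_i:=C_i\Sigma C_i',\qquad Q(\Sigma):=\sum_i\theta_iC_i'\Sigma_i^{-1}C_i .
\]

\begin{lemma}\label{lem:gain}
Let $F$ be Hurwitz, $(F,B_1)$ controllable and $F\Sigma+\Sigma F'+W=0$. Put
\begin{equation}\label{eq:g}
g:=\sup_{\omega\in\mR}\big\|Q(\Sigma)^{1/2}(i\omega I-F)^{-1}B_1\big\| .
\end{equation}
If $dx=Fx\,dt+B_1(dw+\nu\,dt)$ on $[1,T]$, then
\[
\sum_i\theta_i\int_1^T\cD\big(C_ix(t)\,\|\,\cN(0,\Sigma_i)\big)dt
\le g^2\Big(\cD\big(x(1)\,\|\,\cN(0,\Sigma)\big)+\tfrac12\E\int_1^T|\nu|^2dt\Big).
\]
\end{lemma}

\begin{IEEEproof}
Call the last bracket $D$, and assume that it is finite. Let $x^*$ be the stationary solution for $\nu=0$. By F\"ollmer's bound and the chain rule, the law of the path of $x$ has relative entropy at most $D$ with respect to that of $x^*$.

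Let $\delta=(T-1)/r$ and $t_k=s+k\delta$ for $0\le k<r$, where $s\in[1,1+\delta)$. By controllability, the vector $(x^*(t_k))_k$ is a nondegenerate Gaussian. Hence $x^*(t_k)=X_kZ$, where $Z$ is standard Gaussian and the matrices $X_k$ stack into an invertible matrix. Define $X$ by $x(t_k)=X_kX$, so that $\cD(X\|\cN(0,I))\le D$. The matrices $L_{ik}:=\Sigma_i^{-1/2}C_iX_k$ satisfy $L_{ik}L_{ik}'=I$, and
\[
\sum_{i,k}\delta\theta_iL_{ik}'L_{ik}=\delta\sum_kX_k'Q(\Sigma)X_k .
\]
The norm $\lambda_\delta$ of this matrix equals that of the block matrix with entries
\[
\delta\,Q(\Sigma)^{1/2}\,\E\{x^*(t_k)x^*(t_l)'\}\,Q(\Sigma)^{1/2},
\]
and does not depend on $s$. Applying \eqref{eq:BL} and averaging over $s$ gives the assertion with $\lambda_\delta$ in place of $g^2$.

The covariance kernel of $x^*$ is continuous. Therefore, as $\delta\to0$, $\lambda_\delta$ converges to the norm of the covariance operator of $Q(\Sigma)^{1/2}x^*$ on $L^2[1,T]$. By Plancherel's theorem this norm is at most the supremum of the norm of the spectral density, which is $g^2$.
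\end{IEEEproof}

\subsection{Sufficient conditions for optimality}

In this subsection we assume that
\begin{equation}\label{eq:standing}
BB'\le\beta W\ \text{ for some }\beta>0,\qquad Q_0+\sum_iC_i'C_i>0 .
\end{equation}
The first condition is equivalent to $\cR(B)\subseteq\cR(B_1)$. It allows us to write $Bu=B_1\nu$ with $\nu=B_1^+Bu$ and $|\nu|^2\le\beta|u|^2$, where $B_1^+$ is the pseudoinverse. It also makes $(A-BK,B_1)$ controllable for every $K$. We begin with the best linear gain, which is described by the coupled equations
\begin{subequations}\label{eq:RL}
\begin{align}
A'\Pi+\Pi A-\Pi BB'\Pi+Q_0+Q(\Sigma)&=0,\label{eq:ric}\\
F\Sigma+\Sigma F'+W&=0,\qquad F:=A-BB'\Pi .
\end{align}
\end{subequations}
A solution with $\Pi$ symmetric, $\Sigma>0$ and $F$ Hurwitz will be called \emph{stabilizing}.

Two standard facts about the Riccati equation are needed. For $Q>0$, the equation $A'\Pi+\Pi A-\Pi BB'\Pi+Q=0$ has exactly one solution for which $A-BB'\Pi$ is Hurwitz. For this solution, It\^o's formula gives, for every admissible control,
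\begin{equation}\label{eq:squares}
\av{\E\{|u|^2+x'Qx\}}=\tr(\Pi W)+\av{\E|u+B'\Pi x|^2}+o(1)\quad\text{as }T\to\infty.
\end{equation}

\begin{lemma}\label{lem:linear}
Under \eqref{eq:standing}, $J$ has a minimizer over $\cK$. Every minimizer has the form $K=B'\Pi$ for a stabilizing solution $(\Pi,\Sigma)$ of \eqref{eq:RL}. If the minimizer is unique for all data in some set, then on that set it depends continuously on the data.
\end{lemma}

\begin{IEEEproof}
Consider the gains with $J(K)$ below a fixed bound. Apply Lemma~\ref{lem:window} to the stationary process, with $\delta\beta\sum_i\theta_i\le\frac12$. It gives $J(K)\ge\frac12P(K)-\text{const}$, so $P(K)$ is bounded. The same lemma for unit row vectors $C$ then bounds $\Sigma_K$ below by a positive multiple of $I$, and so $K$ is bounded. Each term of $J(K)$ is now bounded below, and hence also above. Thus $\tr(Q_0\Sigma_K)$ and all $C_i\Sigma_KC_i'$ are bounded, and by \eqref{eq:standing} so is $\Sigma_K$.

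A limit point of such pairs $(K,\Sigma_K)$ satisfies \eqref{eq:lyap} with a positive definite covariance. Since $(A-BK,B_1)$ is controllable, the limiting gain is in $\cK$. The sublevel sets of $J$ are therefore compact, and a minimizer exists. All the bounds are locally uniform in the data, which gives the last assertion.

Let $K_*$ be a minimizer, $\Sigma=\Sigma_{K_*}$ and $Q=Q_0+Q(\Sigma)>0$. By concavity of $\log\det$,
\[
J(K)\le P(K)+\tr(Q\Sigma_K)+\sum_i\theta_i\log\det(2\pi\Sigma_i),
\]
with equality at $K_*$. So $K_*$ also minimizes $P(K)+\tr(Q\Sigma_K)$. By \eqref{eq:squares} and $\Sigma>0$, $K_*=B'\Pi$.
\end{IEEEproof}

We now compare such a gain with an arbitrary admissible control. Let $(\Pi,\Sigma)$ be a stabilizing solution of \eqref{eq:RL}, and put $K=B'\Pi$ and $v=u+Kx$. Entropy is a quadratic cost minus a relative entropy:
\[
2h(C_ix)=\log\det(2\pi\Sigma_i)+\E\{x'C_i'\Sigma_i^{-1}C_ix\}-2\cD\big(C_ix\,\|\,\cN(0,\Sigma_i)\big).
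\]
Together with \eqref{eq:squares}, this shows that the average in the definition of $J(u)$ equals
\[
J(K)+\av{\E|v|^2}-2\sum_i\theta_i\av{\cD\big(C_ix\,\|\,\cN(0,\Sigma_i)\big)}+o(1).
\]
The state obeys $dx=Fx\,dt+B_1(dw+\nu\,dt)$ with $|\nu|^2\le\beta|v|^2$. Also, $\cD(x(1)\|\cN(0,\Sigma))$ is finite by Lemma~\ref{lem:window}. Hence, by Lemma~\ref{lem:gain}, the subtracted term is at most $\beta g^2\av{\E|v|^2}+o(1)$. We have proved the following.

\begin{prop}\label{prop:verify}
Assume \eqref{eq:standing}. Let $(\Pi,\Sigma)$ be a stabilizing solution of \eqref{eq:RL}, and suppose that the norm in \eqref{eq:g} satisfies $\beta g^2\le1$. Then $K=B'\Pi$ solves Problem~\ref{prob:J}. More precisely, every admissible control satisfies
\[
J(u)\ge J(K)+(1-\beta g^2)\limsup_{T\to\infty}\av{\E|u+Kx|^2}.
\]
\end{prop}

\section{Optimality of linear feedback}\label{sec:main}

\subsection{Matched channels}

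When the channels are matched, the condition of Proposition~\ref{prop:verify} turns out to hold automatically.

\begin{thm}\label{thm:matched}
Let $(A,B)$ be controllable and $BB'=\beta B_1B_1'$ with $\beta>0$. Then
\[
\inf_{u\ \rm admissible}J(u)=\inf_{K\in\cK}J(K).
\]
If $Q_0+\sum_iC_i'C_i>0$, then \eqref{eq:RL} has exactly one stabilizing solution. The gain $K=B'\Pi$ is optimal among all admissible controls, and it is the only optimal gain in $\cK$. If, in addition, $A$ has no eigenvalue on the imaginary axis, then every optimal control satisfies $\av{\E|u+Kx|^2}\to0$.
\end{thm}

\begin{IEEEproof}
Assume first that $Q_0+\sum_iC_i'C_i>0$. For $Q>0$ let $\Pi$ be the stabilizing Riccati solution, $K=B'\Pi$ and $F=A-BK$. Define, as functions of $\omega$,
\[
G=(i\omega I-A)^{-1}B,\qquad G_F=(i\omega I-F)^{-1}B,\qquad S=I-KG_F .
\]
Then $G_F=GS$ and $S=(I+KG)^{-1}$, except at finitely many frequencies. The Riccati equation can be written as
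\[
(i\omega I-F)^*\Pi+\Pi(i\omega I-F)=K'K+Q .
\]
Multiplying by $G_F^*$ and $G_F$ gives Kalman's identity \cite{Kal},
\begin{equation}\label{eq:kalman}
G_F^*QG_F=I-S^*S .
\end{equation}

Take the stabilizing solution of \eqref{eq:RL} provided by Lemma~\ref{lem:linear}, so that $Q=Q_0+Q(\Sigma)$. Since $\beta W=BB'$,
\[
\beta g^2=\sup_\omega\|Q(\Sigma)^{1/2}G_F\|^2\le\sup_\omega\|I-S^*S\|\le1 .
\]
By Proposition~\ref{prop:verify}, $K$ is optimal. Further, $\det S=\det(i\omega I-A)/\det(i\omega I-F)$, and $S\to I$ as $|\omega|\to\infty$. So $\beta g^2<1$ when $A$ has no imaginary eigenvalue, and the last assertion follows.

We turn to uniqueness. By \eqref{eq:kalman}, $SS^*=(I+G^*QG)^{-1}$. Hence the closed-loop covariance of the regulator with weight $Q$ is
\begin{equation}\label{eq:SigmaQ}
\hat\Sigma(Q)=\frac1{2\pi\beta}\int_\mR G(I+G^*QG)^{-1}G^*\,d\omega .
\end{equation}
Stabilizing solutions of \eqref{eq:RL} correspond to positive definite fixed points of
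\begin{equation}\label{eq:T}
\cT(Q):=Q_0+Q\big(\hat\Sigma(Q)\big).
\end{equation}
By \eqref{eq:SigmaQ}, $\hat\Sigma$ reverses the order of matrices, and so $\cT$ preserves it. For $\lambda>1$ we have $(I+\lambda G^*QG)^{-1}>\lambda^{-1}(I+G^*QG)^{-1}$. By controllability, $\xi'G\not\equiv0$ for every $\xi\ne0$, and therefore $\hat\Sigma(\lambda Q)>\lambda^{-1}\hat\Sigma(Q)$. It follows that
\begin{equation}\label{eq:subhom}
\cT(\lambda Q)\le\lambda'\,\cT(Q)\quad\text{for some }\lambda'<\lambda .
\end{equation}
Let $Q_1,Q_2$ be fixed points, and let $\lambda$ be the least number with $Q_1\le\lambda Q_2$. If $\lambda>1$, then $Q_1=\cT(Q_1)\le\cT(\lambda Q_2)\le\lambda'Q_2$, a contradiction. So $Q_1\le Q_2$, and by symmetry $Q_1=Q_2$.

Finally, let $Q_0$ and the $C_i$ be arbitrary, and replace $Q_0$ by $Q_0+\epsilon I$. What has been proved gives
\[
J(u)+\epsilon\sup_t\E|x(t)|^2\ge\inf_{K\in\cK}J(K)
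\]
for every admissible $u$. Let $\epsilon\to0$.
\end{IEEEproof}

\begin{cor}\label{cor:curve}
For matched channels, $P_*(\bar h)=P_{\rm lin}(\bar h)<\infty$ for every $\bar h\in\mR$.
\end{cor}

\begin{IEEEproof}
Let $P_\theta$ and $h_\theta$ be the power and entropy of the optimal gain for the cooling problem with weight $\theta$. By Lemma~\ref{lem:linear}, $h_\theta$ is continuous in $\theta$. Comparing two weights shows that it is nonincreasing. Dominated convergence in \eqref{eq:SigmaQ} gives $\hat\Sigma(\lambda I)\to0$ as $\lambda\to\infty$, so $\inf_KH(K)=-\infty$. Since $h_\theta\le H(K)+P(K)/(2\theta)$ for every $K$, we get $h_\theta\to-\infty$ as $\theta\to\infty$.

If $H(u)\le\bar h$, then Theorem~\ref{thm:matched} gives $P(u)\ge P_\theta+2\theta(h_\theta-\bar h)$ for all $\theta>0$. If $\bar h=h_\theta$ for some $\theta$, then $P(u)\ge P_\theta\ge P_{\rm lin}(\bar h)$. Otherwise $h_\theta<\bar h$ for all $\theta$, and $h_\theta$ remains bounded as $\theta\to0$. In that case $P(u)\ge\liminf_{\theta\to0}P_\theta\ge P_{\rm lin}(\bar h)$.
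\end{IEEEproof}

\subsection{Distinct channels}

The next theorem identifies the worst-case loss of linear feedback under mismatch.

\begin{thm}\label{thm:price}
(i) If $(A,B)$ is controllable and the mismatch ratio is $\kappa$, then
\[
P_*(\bar h)\le P_{\rm lin}(\bar h)\le\kappa P_*(\bar h)\quad\text{for all }\bar h\in\mR .
\]
(ii) Let $1<\kappa_0<\kappa$. There exist a system with mismatch ratio $\kappa$, with $A$ Hurwitz and $B,B_1$ diagonal and invertible, a level $\bar h$, and an admissible control $u^\circ$ with $H(u^\circ)\le\bar h$, such that the following holds. Every admissible control $u$ for which $H(u)\le\bar h$ and each $x(t)$ is Gaussian satisfies $P(u)\ge\kappa_0P(u^\circ)$. Moreover,
\[
P_{\rm lin}(\bar h)\ge\kappa_0P_*(\bar h)>0 .
\]
\end{thm}

\begin{IEEEproof}
(i) Let $H(u)\le\bar h$. Then $\nu=B_1^+Bu$ produces the same state in the matched system with input matrix $B_1$, and its power is at most $\beta P(u)$. By Corollary~\ref{cor:curve}, that system has a stabilizing gain $K_1$ with entropy at most $\bar h$ and power at most $\beta P(u)+\epsilon$. The gain $K=B^+B_1K_1$ gives the same closed loop in the original system. Since $\|B^+B_1\|^2\le1/\alpha$, its power is at most $(\beta P(u)+\epsilon)/\alpha$.

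(ii) The example is a conveyor that carries the coordinates of the state around a circle. Each coordinate first receives a large noise through an expensive channel. It then passes a gate, where it receives a small noise through a cheap channel, and it spends the rest of the turn almost undisturbed. The gate is too weak to shrink the covariance appreciably, but it can round the coordinate to a fine lattice.

\emph{The system.} We choose four parameters, in this order: an odd integer $L\ge3$, a small $\eta\in(0,e^{-2})$, a small $\epsilon\in(0,\frac12)$, and a large odd multiple $N$ of $L$. Put $\ell=1/L$ and $\Lambda=\log(1/\eta)$. The letter $c$ denotes constants that depend only on $L$ and $\kappa$, while $c_\eta$ may also depend on $\eta$. Define the $1$-periodic function
\[
\mu(\phi)=\begin{cases}1,&0\le\phi<\ell,\\ \epsilon,&\ell\le\phi<2\ell\quad\text{(gate)},\\ \epsilon\sqrt\eta,&2\ell\le\phi<1\quad\text{(storage)}.\end{cases}
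\]
Let $M=\diag(\mu(j/N))_{0\le j<N}$, and write $M=M_1+M_2$, where $M_1$ is the projection onto the coordinates with $j/N<\ell$. Let $\Omega$ be the skew-symmetric matrix of the Appendix, for which $e^{\Omega/N}$ is the cyclic shift. Set
\[
A=\Omega-I,\qquad B_1=M,\qquad B=\kappa^{-1/2}M_1+M_2 .
\]
The mismatch ratio is $\kappa$. We can write $Bu=M\nu$ with $|\nu|\le|u|$ and $|M_1\nu|^2\le|u|^2/\kappa$.

\emph{A quantizing control.} Consider first the scalar periodic system
\begin{equation}\label{eq:scalar}
d\zeta=-\zeta\,d\phi+\mu(\phi)(db+a\,d\phi),
\end{equation}
where $b$ is a Wiener process and the control $a$ vanishes outside the gate. On entering the gate, let $q$ be the point of $\epsilon\mZ$ nearest to $\zeta(\ell)$, with ties resolved toward zero. For $0\le s\le\ell$ put
\[
y(s)=\frac{e^s\zeta(\ell+s)-q}{\epsilon},\qquad
v(s)=\eta+\int_s^\ell e^{2r}dr,\qquad
a=-\frac{e^sy(s)}{v(s)} .
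\]
This is a Brownian bridge toward $q$ that is stopped just short of its end. We have $d(y/v)=e^s\,db/v$, $|y(0)|\le\frac12$ and $v(0)\ge\ell$. Hence $\E(y/v)^2\le1/v+c$, and so
\begin{equation}\label{eq:gate}
\int_0^\ell\E a^2ds\le\Lambda+c,\qquad \E a^2\le c/\eta,\qquad \E y(\ell)^2\le c\eta .
\end{equation}
Repeat this at every passage. From one entry to the next, the $L^2$ norm of $\zeta$ is multiplied by at most $e^{-1}$ and increased by at most $c$. Starting from zero, we therefore have $\E\zeta^2\le c$ at all times. In storage,
\begin{equation}\label{eq:storage}
\E\big(\zeta(\phi)-e^{\ell-\phi}q\big)^2\le c\,\epsilon^2\eta .
\end{equation}

Now let $\tilde w(t)=\int_0^te^{-\Omega s}dw(s)$, which is again a standard Wiener process. The controller runs $N$ copies $\zeta_j$ of \eqref{eq:scalar}. Copy $j$ starts from zero, is driven by $\tilde w_j$, has phase $\phi=j/N+t$, and applies its control $a_j$ from its first entry into the gate. The $a_j$ are independent and, by symmetry, have mean zero. We apply
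\[
u^\circ(t)=(I-M_1)e^{\Omega t}a(t).
\]
Since $B_1$ is invertible, this is a causal function of the state. By \eqref{eq:gate},
\begin{equation}\label{eq:Pnl}
P(u^\circ)\le N(\Lambda+c).
\end{equation}

In the rotating coordinates $z=e^{-\Omega t}x$,
\[
dz=-z\,dt+e^{-\Omega t}Me^{\Omega t}d\tilde w+e^{-\Omega t}M_2e^{\Omega t}a\,dt .
\]
The vector $\zeta$ obeys the same equation with the two matrices replaced by diagonal ones. By Lemma~\ref{lem:rotation}, each replacement has squared Frobenius norm $O(\log N)$. As the $a_j$ are uncorrelated, with variance at most $c/\eta$, we obtain $\E|z(t)-\zeta(t)|^2\le c_\eta\log N$ for all large $t$. In particular, $u^\circ$ is admissible. We take $N$ so large that $c_\eta\log N\le N\epsilon^2\eta$.

To bound the entropy, use $h(x)=h(z)\le\sum_jh(z_j)$. The coordinates outside storage contribute at most $cN$, because $\E|z|^2\le cN$. For a coordinate in storage, write $z_j=e^{\ell-\phi}q_j+\xi_j$. The integer $q_j/\epsilon$ has second moment at most $c/\epsilon^2$, so its discrete entropy is at most $\log(1/\epsilon)+c$. Conditioning on it gives
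\[
h(z_j)\le\log(1/\epsilon)+c+\tfrac12\log(2\pi e\,\E\xi_j^2).
\]
There are $(1-2\ell)N$ such coordinates. By \eqref{eq:storage} and the choice of $N$, the mean of $\E\xi_j^2$ over them is at most $c\epsilon^2\eta$. Concavity of the logarithm now yields
\begin{equation}\label{eq:Hnl}
2H(u^\circ)\le-N\big((1-2\ell)\Lambda-c\big)=:2\bar h .
\end{equation}

\emph{A bound on covariances.} Let $u$ be any admissible control with $P(u)\le\kappa N\Lambda$, and let $\Sigma(t)=\Cov x(t)$. We claim that, if $\epsilon$ is small enough in terms of $L$, $\kappa$ and $\eta$ only,
\begin{equation}\label{eq:claim}
\liminf_{T\to\infty}\av{\log\det\Sigma}\ge-P(u)/\kappa-cN\log\Lambda .
\end{equation}
Put $E(t)=\E\int_{t-1}^t|u|^2ds$, so that $\limsup_T\av{E}\le P(u)$. Split $x(t)=\tilde x+r$, where
\[
r=\int_{t-1}^te^{A(t-s)}M_2(dw+\nu\,ds),\qquad \E|r|^2\le2\epsilon^2(N+E(t)).
\]
The part $\tilde x$ is driven on $[t-1,t]$ by $M_1(dw+M_1\nu\,ds)$. By Lemma~\ref{lem:rotation}, the Gramian of $(A,M_1)$ on a unit interval is at least $e^{-2}\ell I$. Lemma~\ref{lem:window} and the Gaussian upper bound on entropy therefore give
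\[
\log\det\Cov\tilde x\ge-cN-E(t)/\kappa .
\]
On the other hand, $\Cov\tilde x\le2\Sigma+2\Cov r$, and
\begin{align*}
\log\det(\Sigma+\Cov r)&\le\log\det(\Sigma+\epsilon^2I)+\log\det(I+\epsilon^{-2}\Cov r)\\
&\le\log\det(\Sigma+\epsilon^2I)+N\log(3+2E(t)/N).
\end{align*}
Averaging in time and using Jensen's inequality, we get for large $T$
\begin{equation}\label{eq:reg}
\av{\log\det(\Sigma+\epsilon^2I)}\ge-P(u)/\kappa-cN\log\Lambda .
\end{equation}

It remains to remove the term $\epsilon^2I$. By Lemma~\ref{lem:window}, $\Sigma(t)>0$ for $t>0$. It satisfies
\[
\dot\Sigma=A\Sigma+\Sigma A'+M\Cov(\nu,x)+\Cov(x,\nu)M+M^2 .
\]
With $\cI:=\tr(M\Sigma^{-1}M)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\tfrac{d}{dt}\tr\Sigma&\le-\tr\Sigma+\E|u|^2+N,\\
\tfrac{d}{dt}\log\det\Sigma&\ge-2N+\cI-2\sqrt{\cI\,\E|u|^2}\ \ge\ -2N+\tfrac12\cI-2\E|u|^2 .
\end{align*}
Since $\Sigma$ is bounded above and $M^2\ge\epsilon^2\eta I$, it follows that for large $T$
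\[
\av{\tr\Sigma}\le c_\eta N,\qquad \av{\epsilon^2\tr\Sigma^{-1}}\le c_\eta N .
\]
Let $k(t)$ be the number of eigenvalues $\lambda$ of $\Sigma(t)$ that are smaller than $\epsilon$. For these, $\log(\lambda+\epsilon^2)\le\log2\epsilon$, and for the others, $\log(\lambda+\epsilon^2)\le\lambda$. Thus \eqref{eq:reg} forces $\av{k}\le c_\eta N/\log(1/2\epsilon)$. Using $\log(1+s)\le\sqrt s$ for the small eigenvalues and $\log(1+s)\le s$ for the others,
\[
\av{\log\det(I+\epsilon^2\Sigma^{-1})}\le N\epsilon+\sqrt{\av{k}\av{\epsilon^2\tr\Sigma^{-1}}}
\le N\epsilon+\frac{c_\eta N}{\sqrt{\log(1/2\epsilon)}} .
\]
For small $\epsilon$ the right-hand side is at most $N$. Subtracting from \eqref{eq:reg} proves \eqref{eq:claim}.

\emph{Conclusion.} Suppose that each $x(t)$ is Gaussian and $H(u)\le\bar h$. Then $2h(x)=\log\det(2\pi e\Sigma)$. Either $P(u)>\kappa N\Lambda$, or \eqref{eq:claim} applies. In both cases, by \eqref{eq:Hnl},
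\[
P(u)\ge\kappa N\big((1-2\ell)\Lambda-c\log\Lambda\big).
\]
The same bound holds for $P_{\rm lin}(\bar h)$, as is seen by starting a linear closed loop in its stationary distribution. The ratio of this bound to the one in \eqref{eq:Pnl} tends to $\kappa(1-2\ell)$ as $\eta\to0$. It exceeds $\kappa_0$ if we choose $L$ large and then $\eta$ small. Finally, $P_*(\bar h)>0$ by part (i).
\end{IEEEproof}

\begin{remark}
The control $u^\circ$ does not use the expensive inputs. Deleting them can only increase $P_{\rm lin}$. It also preserves controllability, since $A$ has simple eigenvalues and eigenvectors with no zero entry. Hence, among systems with $\cR(B)\subsetneq\cR(B_1)$, the ratio $P_{\rm lin}/P_*$ is unbounded.
\end{remark}

The examples in Theorem~\ref{thm:price} have large dimension and are cooled deeply. We do not determine the worst ratio in a fixed dimension, nor do we have a necessary and sufficient test for a given mismatched system. Mild cooling of a stable system, however, is always best done linearly when the noise reaches every actuated direction.

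\begin{prop}
Let $A$ be Hurwitz, $(A,B)$ controllable and $\cR(B)\subseteq\cR(B_1)$. For all sufficiently small $\theta>0$, the cooling problem with weight $\theta$ is solved by a constant linear gain.
\end{prop}

\begin{IEEEproof}
Let $K_\theta$ be a best linear gain. Comparison with $K=0$ gives $P(K_\theta)\le2\theta(H(0)-H(K_\theta))$. By Lemma~\ref{lem:window}, $-2H(K_\theta)\le\text{const}+\beta P(K_\theta)$. Hence $P(K_\theta)\to0$ as $\theta\to0$. The same lemma bounds $\Sigma_{K_\theta}$ from below, so $K_\theta\to0$. The closed loop and its covariance therefore converge to those of the uncontrolled system, and $g^2=O(\theta)$ in \eqref{eq:g}. Proposition~\ref{prop:verify} applies.
\end{IEEEproof}

When some actuated direction is free of noise, the trade-off degenerates.

\begin{prop}\label{prop:free}
Let $(A,B)$ be controllable and $\cR(B)\not\subseteq\cR(B_1)$. For every $K\in\cK$ there are admissible controls with $H(u)=-\infty$ and with $P(u)$ arbitrarily close to $P(K)$.
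\end{prop}

\begin{IEEEproof}
Choose $\xi$ with $\xi'B_1=0$ and $\xi'B\ne0$, and a large period $\tau$. On $[k\tau,k\tau+2]$, take $u$ to be the multiple of $B'\xi$ that makes $\xi'(Ax+Bu)$ equal to $-\xi'x(k\tau)$ during the first unit of time and to $0$ during the second. At all other times, take $u=-Kx$. On $[k\tau+1,k\tau+2]$ we have $\xi'x=0$, and hence $h(x)=-\infty$. The energy and the second moments on $[k\tau,k\tau+2]$ are at most a constant times $1+\E|x(k\tau)|^2$. Since $A-BK$ is Hurwitz, the second moments are bounded uniformly in large $\tau$, and $P(u)=P(K)+O(1/\tau)$.
\end{IEEEproof}

\section{Computation of the optimal control}\label{sec:comp}

In this section the channels are matched, and we normalize them so that $B=B_1$.

\subsection{Iteration of linear-quadratic designs}

For the cooling problem, the map \eqref{eq:T} suggests a simple procedure. Design the regulator for a weight $Q$, compute its covariance $\Sigma$, and replace $Q$ by $\theta\Sigma^{-1}$. The convergence proof is the usual one for maps that contract Thompson's metric \cite{Tho}. A similar iteration computes Brascamp--Lieb constants \cite{WS}.

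\begin{prop}
Let $(A,B)$ be controllable, $B=B_1$ and $Q_0+\sum_iC_i'C_i>0$. From every positive definite starting matrix, the iterates of $\cT$ converge to its fixed point $Q_*$, and the corresponding gains converge to the solution of Problem~\ref{prob:J}.
\end{prop}

\begin{IEEEproof}
The starting matrix lies between $\lambda^{-1}Q_*$ and $\lambda Q_*$ for some $\lambda>1$. By monotonicity and \eqref{eq:subhom}, the iterates of $\lambda Q_*$ decrease and those of $\lambda^{-1}Q_*$ increase, with $Q_*$ between them. The stabilizing Riccati solution is continuous in $Q>0$, and hence so is $\cT$. Both limits are therefore fixed points, and equal $Q_*$. The two sequences enclose the given one.
\end{IEEEproof}

\subsection{Single-input systems}

With one input, the gain is determined by the closed-loop characteristic polynomial, and $\Pi$ and $\Sigma$ can be eliminated. Let $p(s)=\det(sI-A)$. For polynomials, a dot denotes the derivative in $s$.

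\begin{thm}\label{thm:bessel}
Let $m=1$, $B=B_1$ and $(A,B)$ be controllable. The optimal closed-loop polynomial for the cooling problem with weight $\theta$ is the unique real monic Hurwitz polynomial $d$ of degree $n$ such that
\begin{equation}\label{eq:poly}
d(s)d(-s)-\theta\big[\dot d(s)d(-s)+d(s)\dot d(-s)\big]=p(s)p(-s).
\end{equation}
For $p(s)=s^n$ it is the reverse Bessel polynomial
\begin{equation}\label{eq:bessel}
d(s)=\sum_{k=0}^n\frac{(n+k)!}{(n-k)!\,k!}\,\theta^ks^{n-k},
\end{equation}
and the optimal power is $n^2\theta$. For every $p$, the optimal poles divided by $\theta$ converge, as $\theta\to\infty$, to the roots of \eqref{eq:bessel} with $\theta=1$.
\end{thm}

\begin{IEEEproof}
Take any $K\in\cK$, with closed loop $F$, covariance $\Sigma$ and characteristic polynomial $d$. The Lyapunov equation reads $BB'=(i\omega I-F)\Sigma+\Sigma(i\omega I-F)^*$. Hence
\[
G_F^*\Sigma^{-1}G_F=\tr(\Sigma^{-1}G_FG_F^*)=2\operatorname{Re}\tr(i\omega I-F)^{-1}=2\operatorname{Re}\frac{\dot d(i\omega)}{d(i\omega)} .
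\]
Also $S=p/d$. So \eqref{eq:poly} is precisely \eqref{eq:kalman} with $Q=\theta\Sigma^{-1}$, and it holds at the optimum.

Conversely, let a monic Hurwitz $d$ satisfy \eqref{eq:poly}. Take the gain that assigns it, and put $Q=\theta\Sigma^{-1}$. Then $|d|^2=|p|^2(1+G^*QG)$ on the imaginary axis. The closed-loop polynomial of the regulator with weight $Q$ is monic and Hurwitz and has the same modulus there, so it equals $d$. Thus $Q$ is the fixed point of $\cT$.

The polynomial \eqref{eq:bessel} is Hurwitz \cite{Gro}. Comparing coefficients shows that $\theta s\ddot d-(s+2n\theta)\dot d+nd=0$. Hence $f(s)=d(s)e^{-s/2\theta}$ solves
\[
s\ddot f-2n\dot f-\frac{s}{4\theta^2}f=0,
\]
and so does $f(-s)$. By Abel's formula, the Wronskian of these two solutions is a multiple of $s^{2n}$. This Wronskian equals $\theta^{-1}$ times the left-hand side of \eqref{eq:poly}. Comparing leading coefficients gives \eqref{eq:poly} for $p=s^n$. By \eqref{eq:squares}, the power is
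\[
B'\Pi B-n\theta=\tr A-\tr F-n\theta=n(n+1)\theta-n\theta=n^2\theta .
\]

Finally, $\theta^{-n}d(\theta s)$ solves \eqref{eq:poly} with weight $1$ and with open-loop polynomial $\theta^{-n}p(\theta s)$, which tends to $s^n$. The last assertion follows from the continuity in Lemma~\ref{lem:linear}, applied in companion form.
\end{IEEEproof}

On the imaginary axis, \eqref{eq:poly} reads
\[
1-|S(\omega)|^2=2\theta\,\frac{d}{d\omega}\arg d(i\omega).
\]
At each frequency, the fraction of noise power that the loop rejects is proportional to the group delay of $1/d$. For a chain of integrators, $S$ vanishes to order $n$ at $\omega=0$, so the delay is maximally flat. This is the property that defines Thomson's Bessel filter \cite{Thomson}.

For the chain of $n$ integrators, let $\Sigma^{(n)}$ be the optimal covariance for $\theta=1$. By scaling, the optimal covariance for weight $\theta$ has determinant $\theta^{-n^2}\det\Sigma^{(n)}$. Theorem~\ref{thm:matched} with $\theta=P(u)/n^2$ then gives the sharp inequality
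\begin{equation}\label{eq:stam}
e^{2H(u)}\Big(\frac{P(u)}{n^2}\Big)^{n^2}\ge\det(2\pi e\,\Sigma^{(n)})
\end{equation}
for all admissible controls of finite power. (Letting $\theta\to0$ shows that $P(u)=0$ cannot occur.) For $n=1$, a smooth density $\rho$ is maintained by $u=\frac12\partial_x\log\rho$, whose power is a quarter of the Fisher information. In that case \eqref{eq:stam} is Stam's inequality.

\section{Example}\label{sec:example}

Take an inertial particle with position $q$ and velocity $v$, on which both the control and the noise act as forces:
\begin{align*}
dq&=v\,dt,\\
dv&=(-\omega_0^2q-\gamma v+u)\,dt+dw .
\end{align*}
Write the closed-loop polynomial as $s^2+k_1s+k_0$. Then \eqref{eq:poly} becomes
\[
k_0^2-2\theta k_0k_1=\omega_0^4,\qquad k_1^2-2\theta k_1-2k_0=\gamma^2-2\omega_0^2 .
\]
These equations have exactly one solution with $k_0,k_1>0$. For that solution, no admissible control achieves a lower phase-space entropy than
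\[
u=-(k_0-\omega_0^2)q-(k_1-\gamma)v
\]
without using more power.

For a free particle, $\omega_0=\gamma=0$, we find $k_1=6\theta$ and $k_0=12\theta^2$. The covariance is $\diag\big(1/(2k_0k_1),\,1/(2k_1)\big)$ and the power is $4\theta$. Hence every admissible control of finite power satisfies
\[
e^{2H(u)}P(u)^4\ge\frac4{27}(2\pi e)^2,
\]
and equality is attained with damping ratio $\sqrt3/2$.

Suppose instead that only the entropy of the position matters. The least variance of $q$ that a linear gain achieves with power $P$ is $27/(64P^3)$, at the Butterworth damping ratio $1/\sqrt2$. Let $H_q(u)$ be the upper limit of the average entropy of $q$. Theorem~\ref{thm:matched}, with $C_1=[1,\,0]$ and $\theta_1=P(u)/3$, gives the sharp bound
\[
e^{2H_q(u)}P(u)^3\ge\frac{27}{64}\,2\pi e .
\]

Finally, suppose that the noise displaces the position while the control acts on the velocity, as in the example of \cite{CGP}. Then Proposition~\ref{prop:free} applies, and finite power imposes no lower bound on the phase-space entropy.

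\section{Appendix}

Let $N\ge3$ be odd, and index coordinates by the integers modulo $N$. For $|k|\le(N-1)/2$ let $\varphi_k=(e^{2\pi ijk/N})_j$, and define $\Omega$ by $\Omega\varphi_k=-2\pi ik\,\varphi_k$. This matrix is real and skew-symmetric, and $Z:=e^{\Omega/N}$ is the shift $(Zx)_j=x_{j-1}$.

\begin{lemma}\label{lem:rotation}
Let $f:\mR/\mZ\to[0,1]$ be constant on each of three arcs $[\phi_1,\phi_2)$ that partition the circle and whose end points are multiples of $1/N$. Put $\Delta(t)=\diag(f(j/N+t))_j$. Then, in the Frobenius norm and with an absolute constant $c$,
\[
\|e^{-\Omega t}\Delta(0)e^{\Omega t}-\Delta(t)\|_F^2\le c\log N\quad\text{for all }t .
\]
Moreover,
\[
\int_0^1e^{\Omega t}\Delta(0)e^{-\Omega t}dt=\frac{\tr\Delta(0)}{N}\,I .
\]
\end{lemma}

\begin{IEEEproof}
Write $t=(l+s)/N$, with $l$ an integer and $0\le s<1$, and let $U=e^{\Omega s/N}$. Then $\Delta(t)=Z^{-l}\Delta(0)Z^l$, so the norm in question is that of $\Delta(0)U-U\Delta(0)$. The matrix $U$ is an orthogonal circulant, with entries
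\[
U_{j+r,j}=\frac1N\sum_ke^{2\pi ik(r-s)/N}=\frac{\sin\pi(r-s)}{N\sin(\pi(r-s)/N)} .
\]
Hence $|U_{j+r,j}|\le c/|r|$ for $1\le|r|\le(N-1)/2$. For each such $r$, at most $3|r|$ indices $j$ have $f((j+r)/N)\ne f(j/N)$. The squared norm is therefore at most a constant times $\sum_r1/|r|$, which proves the first assertion.

In the orthonormal basis $\varphi_k/\sqrt N$, integration over a period removes all off-diagonal entries of $\Delta(0)$, and each diagonal entry equals $\tr\Delta(0)/N$.
\end{IEEEproof}

\end{document}
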